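# Binarization without Continuations that Preserves Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Hrůza and Štěpánek proved that every B-stratifiable logic program can be turned into an equivalent binary program without continuation variables. In such programs, a recursive call must come last in its clause. Known linearization methods handle the larger class of piecewise linear programs by reordering atoms, which can make a terminating Prolog query loop.

We eliminate continuations from every piecewise linear definite program, with no new function symbols, while preserving the set of computed answers and finiteness of the Prolog search tree. Refutations become longer by one step, and the depth of the tree grows polynomially for a fixed program.

We then classify uniform transformations, which are determined by the predicate structure of the input and build no terms of their own. We assume that there are no useless or nullary predicates, and we allow repeated clauses. The search tree can be kept of linear size in the B-stratifiable case. In every other piecewise linear case, the best worst-case size is $2^{N^{\Theta(1)}}$, where $N$ bounds the number of input clauses and the size of the original tree. In all remaining cases, no uniform transformation is correct.

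## 1 Introduction

A logic program is binary if each of its clauses has at most one body atom. Any definite program can be made binary by passing the list of pending goals, the continuation, as an argument (Sato and Tamaki 1989; Tarau and Boyer 1990). Demoen (1992) observed that partial deduction sometimes removes this argument again. Hrůza and Štěpánek (2004, Theorem 4.6) proved that it can always be removed from B-stratifiable programs, with the same computed answers. They also asked whether these are exactly the programs for which the removal succeeds, and gave a partial answer.

More is known if only the logical meaning has to be kept. Afrati, Gergatsoulis and Toni (2003) transformed piecewise linear Datalog programs into linear ones. Kafle, Gallagher and Ganty (2016; 2018) linearized Horn clauses whose proof trees have bounded dimension. These results do not guarantee termination under the selection rule of Prolog. Reordering loses it already for naive reverse.

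Our goal is to cover the larger class and keep termination. Theorem 4.5 does so for piecewise linear programs. Corollary 4.8 does so for the proofs of bounded dimension of an arbitrary definite program. The order and multiplicity of answers are not preserved, and the search tree may become much wider. Theorem 4.11 shows, for uniform transformations and under the conventions given in the abstract, that this widening is unavoidable and that the class cannot be enlarged.

Section 2 recalls the known transformation, and Section 3 explains why it does not suffice. Section 4 contains the construction and the lower bounds. Section 5 compares them with earlier work.

Our terminology follows Apt (1997). As in Prolog, a *program* is a finite list of definite clauses, in which a clause may occur more than once. *LD* refers to SLD-resolution with the leftmost selection rule. A node of an LD-tree has one child for each applicable entry of the list. Derivations may be incomplete, and a *refutation* is a derivation ending in the empty query $\Box$. The language has infinitely many constants, so a query is determined up to renaming by its ground instances.

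A step of a *ground derivation* replaces the first atom $H$ of a ground query by $\mathbf B$, where $H\leftarrow\mathbf B$ is a ground instance of a clause. The *trace* of a derivation is the sequence of program entries it applies. We use the lifting theorem in the following standard form.

**(L)** A finite sequence $w$ is the trace of an LD-derivation of $Q$ iff it is the trace of a ground derivation of some ground instance of $Q$. If this LD-derivation is a refutation with computed answer $\theta$, then the ground instances of $Q\theta$ are exactly those ground instances of $Q$ that have a ground derivation with trace $w$.

Ground refutations of length $n$ correspond to forests of ground proof trees with $n$ nodes, read in preorder. A ground atom is *true* if it has a proof tree in the input program $P$.

We write $\|Q\|_P$ for the supremum of the lengths of the LD-derivations of $P\cup\{Q\}$, omitting the subscript for the input program. By König's lemma, the LD-tree is finite iff $\|Q\|_P<\infty$.

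## 2 A transformation to binary programs

We describe directly the program that Hrůza and Štěpánek obtain by binarization, partial deduction and renaming.

**2.1 Definition** The *pattern* of a query $G\equiv p_1(\bar t_1),\dots,p_j(\bar t_j)$ is the word $p_1\cdots p_j$. Using a new predicate for each pattern, put
$$\langle G\rangle\equiv q_{p_1\cdots p_j}(\bar t_1,\dots,\bar t_j).$$
An atom or query is *general* if its arguments are distinct new variables.

The patterns *reachable* for $P$ and $Q$ form the least set that contains the pattern of $Q$ and is closed under replacing a first letter $p$ by the pattern of the body of a clause for $p$.

If this set is finite, the *flattening* $F(P,Q)$ consists of the unit clause $\langle\Box\rangle\leftarrow$ and the clauses
$$\langle H,\mathbf Z\rangle\leftarrow\langle\mathbf B,\mathbf Z\rangle .$$
There is one such clause for each reachable pattern $pu$ and each clause $H\leftarrow\mathbf B$ for $p$, where $\mathbf Z$ is a general query with pattern $u$.

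**2.2 Lemma** Let $F(P,Q)$ be defined and let $G$ be a ground instance of $Q$. Applying $\langle\cdot\rangle$ maps the ground derivations of $P$ from $G$ bijectively onto those of $F(P,Q)$ from $\langle G\rangle$ that do not use the unit clause. Their traces determine each other.

*Proof.* Every query in such a derivation has a reachable pattern. The ground instances of the displayed clause are exactly the images of the ground steps that apply $H\leftarrow\mathbf B$ to a query with pattern $pu$. ∎

By (L), flattening preserves computed answers. It changes the LD-tree only by adding one step to each refutation.

## 3 Transformations and termination

### Reordering can destroy termination

**3.1 Example** Program `NREV`:

```
rev([],[]).
rev([X|Xs],Ys) :- rev(Xs,Zs), app(Zs,[X],Ys).
app([],Ys,Ys).
app([X|Xs],Ys,[X|Zs]) :- app(Xs,Ys,Zs).
```

The query `rev([a],Ys)` has a finite LD-tree. All patterns $\mathit{rev}\,\mathit{app}^j$ are reachable, so the flattening is not defined.

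If we exchange the two body atoms of the second clause, only finitely many patterns are reachable. But the query now calls `app(Zs,[a],Ys)`, whose LD-tree is infinite.

We repair this in three steps:

1. Form the reordered program, called the *worker*. It has the right answers but may loop.
2. Form a second program, called the *clock*. It keeps the original order of calls and recomputes pending goals instead of storing them.
3. Flatten both and run them in lockstep on two copies of the query with disjoint variables.

The clock alone is not enough. Its refutations are longer, and a recomputation may choose different clauses and so instantiate an answer too far. In the lockstep program, its only role is to limit the number of steps of the worker.

**3.2 Definition** A pair $(P^*,Q^*)$ is *continuation-free* over $(P,Q)$ if

- $P^*$ is a finite binary program and $Q^*$ is an atom, and
- every argument of an atom in $P^*$ or $Q^*$ is a variable or a variant of an argument of an atom in $P$ or $Q$.

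Thus no list of goals, counter or other new data structure is introduced.

## 4 Piecewise linear programs

**4.1 Definition** A program is *piecewise linear* if its predicates can be partitioned into strata $S_1,\dots,S_s$ so that, in each clause with head in $S_i$,

(i) all body atoms belong to $S_1\cup\dots\cup S_i$, and

(ii) at most one body atom belongs to $S_i$.

A clause with a body atom $D$ in the stratum of its head is *recursive*, and is written $H\leftarrow\mathbf L,D,\mathbf R$. Any other clause is an *exit clause*, written $H\leftarrow\mathbf L$.

The partition is a *B-stratification* if $\mathbf R$ is always empty. A program that has one is *B-stratifiable*. Predicates occurring only in the query are put in $S_1$.

`NREV` is piecewise linear but not B-stratifiable. The same holds for the usual programs for insertion sort and for multiplication of numerals.

### Elimination of continuation variables

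**4.2 Definition** Let $P$ be piecewise linear. The *worker* $W$ is obtained by replacing each recursive clause by $H\leftarrow\mathbf L,\mathbf R,D$.

For atoms $A,H,Y$ of one stratum, let $\mathit{down}[A;H]$, $\mathit{up}[A;Y]$ and $\mathit{find}[A;H;Y]$ denote atoms with new predicates indexed by the predicates inside the brackets. Their arguments are those of the bracketed atoms. For instance,
$$\mathit{down}[p(\bar s);q(\bar t)]\equiv \mathit{down}_{p,q}(\bar s,\bar t).$$

The *clock* $K$ consists of the following clauses for each stratum. Here $X,Y$ range over the general atoms of the stratum. Clause (K3) is formed for each of its exit clauses $H\leftarrow\mathbf L$. Clauses (K2), (K6) and (K7) are formed for each of its recursive clauses $H\leftarrow\mathbf L,D,\mathbf R$.

$$
\begin{array}{lrcl}
\text{(K1)} & X&\leftarrow&\mathit{down}[X;X]\\
\text{(K2)} & \mathit{down}[X;H]&\leftarrow&\mathbf L,\ \mathit{down}[X;D]\\
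\text{(K3)} & \mathit{down}[X;H]&\leftarrow&\mathbf L,\ \mathit{up}[X;H]\\
\text{(K4)} & \mathit{up}[X;X]&\leftarrow&\\
\text{(K5)} & \mathit{up}[X;Y]&\leftarrow&\mathit{find}[X;X;Y]\\
\text{(K6)} & \mathit{find}[X;H;Y]&\leftarrow&\mathbf L,\ \mathit{find}[X;D;Y]\\
\text{(K7)} & \mathit{find}[X;H;D]&\leftarrow&\mathbf L,\mathbf R,\ \mathit{up}[X;H]
\end{array}
$$

Each new predicate joins the stratum from which it was formed. With these strata, both $W$ and $K$ are B-stratifiable.

The clock first descends from $X$ to an exit clause. Each time it has proved an atom $Y$, it descends from $X$ again to find a caller of $Y$. It executes $\mathbf R$ only when the caller has been reached from $X$ and the recursive call has been proved.

**4.3 Example** The clock clauses for `rev` are:

```
rev(A,B) :- down(A,B,A,B).
down(A,B,[X|Xs],Ys) :- down(A,B,Xs,Zs).
down(A,B,[],[]) :- up(A,B,[],[]).
up(A,B,A,B).
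up(A,B,U,V) :- find(A,B,A,B,U,V).
find(A,B,[X|Xs],Ys,U,V) :- find(A,B,Xs,Zs,U,V).
find(A,B,[X|Xs],Ys,Xs,Zs) :- app(Zs,[X],Ys), up(A,B,[X|Xs],Ys).
```

**4.4 Algorithm**

**Input:** A piecewise linear program $P$ with its strata, and a nonempty query $Q$.

**Output:** A program $P^*$ and a query $Q^*$.

I. If the strata form a B-stratification, return $F(P,Q)$ and $\langle Q\rangle$.

II. Otherwise let $\hat Q$ be a variant of $Q$ with new variables. Compute $F(W,Q)$ and $F(K,\hat Q)$.

III. Let $\langle G\mid G'\rangle$ be the atom whose new predicate records the patterns of $G$ and $G'$, and whose arguments are those of $G$ followed by those of $G'$. For each clause $\langle G_1\rangle\leftarrow\langle G_2\rangle$ of $F(W,Q)$ and each clause $\langle G_1'\rangle\leftarrow\langle G_2'\rangle$ of $F(K,\hat Q)$, renamed apart, put into $P^*$ the clause
$$\langle G_1\mid G_1'\rangle\leftarrow\langle G_2\mid G_2'\rangle .$$

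IV. For each pattern reachable for $K$ and $\hat Q$, add the unit clause $\langle\Box\mid\mathbf Z\rangle\leftarrow$, where $\mathbf Z$ is a general query with that pattern. Return $P^*$ and $Q^*\equiv\langle Q\mid\hat Q\rangle$.

**4.5 Theorem** Let $P$ be piecewise linear with $s$ strata and at most $m\ge1$ atoms in each body. Let $Q$ have $l\ge 1$ atoms, and let all arities be at most $a$. Then:

1. Algorithm 4.4 terminates. Its output is continuation-free and has arities at most $4a(l+(s-1)m)$.

2. For each $n$, the following two sets agree up to renaming:
   - the queries $Q\theta$, where $\theta$ is computed by an LD-refutation of $P\cup\{Q\}$ of length $n$;
   - the queries $Q\theta^*$, where $\theta^*$ is computed by an LD-refutation of $P^*\cup\{Q^*\}$ of length $n+1$.

3. If the LD-tree of $P\cup\{Q\}$ is finite, of depth $N$, then that of $P^*\cup\{Q^*\}$ is finite, of depth at most
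$$l\,\big((m+1)(N+1)^2\big)^s+1 .$$

In particular, finite failure is preserved.

The proof uses two lemmas. The first is essentially Lemma 4.8 of Hrůza and Štěpánek (2004).

**4.6 Lemma** Suppose a program has a B-stratification with $s$ strata and bodies of at most $m\ge1$ atoms. Every pattern reachable from a query of $l$ atoms has length at most $l+(s-1)(m-1)$.

*Proof.* Consider a nonempty pattern reachable from one predicate of $S_i$. Either it is a single predicate of $S_i$, or it is a pattern reachable from one predicate of a lower stratum, followed by a proper suffix of a body pattern. By induction its length is at most $1+(i-1)(m-1)$. The rest of the query adds at most $l-1$ letters. ∎

**4.7 Lemma** Let $A$ be a ground atom of $P$ in stratum $S_i$.

(a) If $A$ has a refutation in $K$, then $A$ is true.

(b) If $A$ has a proof tree in $P$ with $n$ nodes, then it has a ground refutation in $K$ of length at least $n$.

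(c) If $\|A\|\le N$, then $\|A\|_K\le g^i$, where $g=(m+1)(N+1)^2$.

*Proof.* We use induction on $i$. Note first that if $H\leftarrow B_1,\dots,B_k$ is a ground instance of a clause of $P$, then $\|H\|\ge1$, and
$$\|H\|\ge 1+\|B_j\|\quad\text{whenever } B_1,\dots,B_{j-1}\text{ are true.}\tag{1}$$

Consider a ground derivation of $K$ from $A$. After the first step, each nonempty query consists of atoms of lower strata followed by one *control atom* of stratum $S_i$. The control atom has the form $\mathit{down}[A;H]$, $\mathit{up}[A;Y]$ or $\mathit{find}[A;H;Y]$.

Call the first step, and the steps selecting a control atom, *main steps*. Call the atoms of $\mathbf L$ and $\mathbf R$ introduced by main steps *side atoms*. There are none if $i=1$. When a control atom becomes leftmost, all earlier side atoms have been refuted in $K$. They are therefore true, by (a) for lower strata.

Divide the main steps into *passes*. A pass starts with (K1) or (K5) and is completed by the next main step (K3) or (K7). A main step (K4) is a pass by itself. The following invariants hold whenever a control atom becomes leftmost.

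- **(I1)** If it is $\mathit{down}[A;H]$ or $\mathit{find}[A;H;Y]$, and the current pass has made $j$ steps (K2) or (K6), then $\|A\|\ge j+\|H\|$.
- **(I2)** If it is $\mathit{up}[A;Y]$ or $\mathit{find}[A;H;Y]$, and $t$ passes have been completed, then $Y$ has a proof tree in $P$ with at least $t$ nodes, and $\|Y\|\le\|A\|$.

For (I1), a pass starts with $H=A$ and $j=0$. A step (K2) or (K6) replaces $H$ by $D$. Once $\mathbf L$ has been refuted, (1) gives $\|H\|\ge1+\|D\|$. Here any variables occurring only in $\mathbf R$ may be instantiated arbitrarily.

For (I2), a step (K3) completes the first pass, and its true atoms $\mathbf L$ give a proof tree for $H$. Steps (K5) and (K6) leave $Y$ unchanged. In a step (K7) we have $Y=D$. The proof tree of $Y$, together with trees for $\mathbf L$ and $\mathbf R$, gives a strictly larger proof tree for $H$. After both (K3) and (K7), the inequality $\|H\|\le\|A\|$ follows from (I1).

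(a) A refutation ends by applying (K4) to $\mathit{up}[A;A]$. By (I2), $A$ is true.

(b) In the given proof tree, follow the recursive calls $A=H_0,H_1,\dots,H_k$ until an exit clause is used at $H_k$. Apply (K1), then (K2) $k$ times, then (K3). This reaches $\mathit{up}[A;H_k]$.

For $j=k,\dots,1$, apply (K5), then (K6) $j-1$ times, then (K7). This leads from $\mathit{up}[A;H_j]$ to $\mathit{up}[A;H_{j-1}]$. Finish with (K4).

Throughout, use the clause instances of the given tree, and refute each side atom by the induction hypothesis applied to its subtree. There are at least $k+1$ main steps, and every subtree off the path is treated at least once. Hence the length is at least $n$.

(c) For $t\ge1$, pass number $t+1$ starts at an atom $\mathit{up}[A;Y]$. By (I2), $Y$ has a refutation in $P$ of length at least $t$, so $t\le\|Y\|\le N$. Thus there are at most $N+1$ passes.

Suppose a pass applies (K2), (K3), (K6) or (K7) after $j$ steps (K2) or (K6). Then $\|H\|\ge1$, and (I1) gives $j+1\le N$. Thus a pass has at most $N+1$ main steps.

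Now let a side atom $B$ be selected. In the clause instance of $P$ from which it comes, all body atoms to its left are true. Those in $\mathbf L$ and $\mathbf R$ have been refuted. If $B$ lies in $\mathbf R$, the main step was (K7), and $D$ is true by (I2). Hence $\|B\|\le\|H\|\le N$ by (1) and (I1).

By induction, at most $g^{i-1}$ steps are spent on $B$. Each main step introduces at most $m$ side atoms, so the derivation has length at most
$$(N+1)^2(1+m\,g^{i-1})\le g^i .$$
By (L), the same bound holds for LD-derivations. ∎

*Proof of Theorem 4.5.* If the algorithm stops in step I, the theorem follows from Lemmas 2.2 and 4.6. Suppose it does not.

*Termination of the algorithm.* Bodies in $W$ and $K$ have at most $m+1$ atoms. By Lemma 4.6, their reachable patterns have length at most $l+(s-1)m$. So both flattenings are finite and computable. Arities are at most $a$ in $W$ and $3a$ in $K$, which gives the arity bound. All steps merely copy arguments, rename them or add variables. This proves 1.

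*Equivalence of computed answers.* Moving the recursive child of each node to the last position is a bijection between the proof trees of $P$ and those of $W$. It depends only on the clauses used at the nodes. It therefore induces a length-preserving bijection between successful traces, and corresponding traces refute the same ground queries. By (L), it suffices to prove 2 with $W$ in place of $P$.

By Lemma 2.2, a successful trace of $P^*$ of length $n+1$ consists of a successful trace $w$ of $W$ paired with a trace $v$ of $K$, both of length $n$, followed by a unit clause. The two halves of a clause of $P^*$ share no variables. Hence a ground instance $\langle G\mid G'\rangle$ of $Q^*$ has a derivation with this trace iff $G$ has one with trace $w$ and $G'$ has one with trace $v$.

Let $\theta^*$ be the answer computed by the paired trace, and $\theta$ the answer computed by $w$. Since $Q$ and $\hat Q$ share no variables, (L) shows that $Q\theta^*$ and $Q\theta$ have the same ground instances. So they are variants.

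Conversely, let $w$ be a successful trace of $W$ from $Q$ of length $n$. Choose a ground instance $G$ of $Q$ refuted with trace $w$. Its atoms have proof trees in $P$ with $n$ nodes in total. By Lemma 4.7(b), $G$ has a ground refutation in $K$ of length at least $n$. Since $G$ is also an instance of $\hat Q$, the first $n$ steps supply a trace $v$ to pair with $w$. This proves 2.

*Finiteness of the LD-tree.* Let $\|Q\|=N$, and let $A_1,\dots,A_l$ be a ground instance of $\hat Q$. A derivation of $K$ selects $A_j$ only after refuting $A_1,\dots,A_{j-1}$. These atoms are then true by Lemma 4.7(a), so $\|A_j\|\le N$ by (L). Lemma 4.7(c) gives $\|\hat Q\|_K\le l g^s$.

Every step of $P^*$, except a final application of a unit clause, makes a step of $K$. This proves 3. ∎

The theorem also has a consequence for programs that are not piecewise linear. The *dimension* of a leaf is $0$. The dimension of any other tree is the largest dimension of its immediate subtrees, increased by one if that maximum is attained more than once.

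**4.8 Corollary** For every program $P$, nonempty query $Q$ and $k\ge0$, one can compute a continuation-free pair with the following properties.

- Up to renaming, it computes exactly the instances of $Q$ computed by those refutations of $P\cup\{Q\}$ whose proof trees have dimension at most $k$. These include all refutations of length less than $2^{k+1}$.
- Its LD-tree is finite whenever that of $P\cup\{Q\}$ is finite.

*Proof.* We use a form of the dimension annotation of Kafle et al. (2016). Make copies $p^0,\dots,p^k$ of each predicate. Replace each unit clause by the clauses $H^i\leftarrow$. Replace each clause $H\leftarrow B_1,\dots,B_r$ with $r\ge1$ by all clauses
$$H^i\leftarrow B_1^{i-1},\dots,B_{j-1}^{i-1},B_j^{i},B_{j+1}^{i-1},\dots,B_r^{i-1}\qquad(0\le i\le k,\ 1\le j\le r)$$
in which no superscript is negative. The result is piecewise linear, with the superscripts as strata.

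By induction on trees, erasing superscripts maps the proof trees of $A^i$ onto the proof trees of $A$ of dimension at most $i$. It also maps each derivation to a derivation of $P$ with the same length and substitutions. Now apply Theorem 4.5 with the query $Q^k$. Finally, a tree of dimension greater than $k$ has at least $2^{k+1}$ leaves. ∎

Flattening can be exponentially large even for B-stratifiable programs. The clauses $p_0\leftarrow$ and $p_i\leftarrow p_{i-1},p_{i-1}$ for $1\le i\le k$ give at least $2^k$ patterns reachable from $p_k$. This growth can be avoided.

**4.9 Proposition** Suppose Definition 3.2 is relaxed to allow new constants. Then, for piecewise linear $P$, a continuation-free pair with properties 2 and 3 of Theorem 4.5 can be computed in polynomial time.

*Proof.* Put $J=l+(s-1)m$. Code an atom $A$ of $W$ or $K$ by a block $[A]$ of $1+3a$ arguments: a constant naming its predicate, its own arguments, and padding by a constant $\bot$. Code a query of at most $J$ atoms by $J$ blocks, filling up with the block $[\bot]$ whose entries are all $\bot$.

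A clause $H\leftarrow B_1,\dots,B_r$ now gives a single transition. It leads from $[H],\bar Y_2,\dots,\bar Y_J$ to the first $J$ blocks of
$$[B_1],\dots,[B_r],\bar Y_2,\dots,\bar Y_J,[\bot],$$
where the $\bar Y_j$ are blocks of new variables. By Lemma 4.6, a derivation from the coded query discards only padding blocks. So Lemma 2.2 holds for this coding.

Carry out steps III and IV with these transitions, using one predicate and one unit clause. The unit clause requires the worker's first block to be $[\bot]$. The proofs of 2 and 3 are unchanged. Both $W$ and $K$ have polynomial size, and hence so does the output. ∎

### A negative result

Algorithm 4.4, like that of Hrůza and Štěpánek, makes its decisions from predicate symbols alone and treats clause arguments as given data. We now determine what any transformation of this kind can achieve.

**4.10 Definition** The *shape* of a clause is obtained by erasing its arguments. A *skeleton* $\Sigma$ is a finite set of shapes together with a nonempty query pattern, each predicate having a fixed arity. A pair $(P,Q)$ is *over* $\Sigma$ if its clauses have shapes in $\Sigma$ and $Q$ has the query pattern. Many clauses may have the same shape. Definition 4.1 applies to skeletons without change.

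A *$\Sigma$-tree* is a finite ordered tree labelled by predicates in which each node forms a shape of $\Sigma$ with its children. The skeleton is *reduced* if each of its predicates labels the root of some $\Sigma$-tree and can be reached from the query pattern in the predicate dependency graph. Clauses mentioning a predicate that violates this condition occur in no refutation.

A *uniform transformation* for $\Sigma$ consists of a start atom and a finite list of rules
$$r(\bar x)\leftarrow r'(\bar y)\quad\textbf{if}\quad\sigma_1(\bar z_1),\dots,\sigma_k(\bar z_k)\qquad(k\ge0).$$
Here $r,r'$ are new predicates, the body $r'(\bar y)$ may be absent, and all arguments are variables or constants. Each $\sigma_i$ is a shape, and $\bar z_i$ has one entry for each argument position in its head and body. Each argument of the start atom is a constant or a designated argument of one of finitely many variable-disjoint copies of the query.

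The *output* for $(P,Q)$ has the start atom as its query. For each rule, consider each choice of entries $C_1,\dots,C_k$ of $P$ with shapes $\sigma_1,\dots,\sigma_k$, renamed apart. Unify every $\bar z_i$ with the tuple of arguments of $C_i$, simultaneously. If this succeeds, list the resulting most general instance of $r(\bar x)\leftarrow r'(\bar y)$ in the output.

The transformation is *correct* if, for every pair over $\Sigma$, the output has a refutation iff the input has one. Its *cost* $f(N)$ is the supremum of the number of nodes in the output LD-tree, over all inputs with at most $N$ clauses and at most $N$ nodes in their LD-tree.

A uniform transformation may reorder atoms, guess values, recompute, and consult several clauses in one step. Correctness requires only that success be preserved.

**4.11 Theorem** Let $\Sigma$ be a reduced skeleton whose predicates all have positive arity.

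1. If $\Sigma$ is B-stratifiable, some correct uniform transformation has cost at most $2N$.
2. If $\Sigma$ is piecewise linear but not B-stratifiable, some correct uniform transformation has cost at most $2^{N^{O(1)}}$. Every correct uniform transformation has cost at least $2^{N^\varepsilon}$ for some $\varepsilon>0$, depending on the transformation, and all large $N$.
3. If $\Sigma$ is not piecewise linear, no uniform transformation is correct.

*Proof of the upper bounds.* Compute the strata and reachable patterns from $\Sigma$. A flattening is then given by the rules
$$\langle p(\bar x_0),\mathbf Z\rangle\leftarrow\langle p_1(\bar x_1),\dots,p_j(\bar x_j),\mathbf Z\rangle\quad\textbf{if}\quad\sigma(\bar x_0,\dots,\bar x_j),$$
where $\sigma$ is $p\leftarrow p_1,\dots,p_j$, together with its unit clause. Lemma 2.2 gives 1.

Likewise, each clause of $P^*$ comes from at most two clauses of $P$. So Algorithm 4.4 is a uniform transformation with at most two conditions per rule. Its output has $O(N^2)$ clauses, and its LD-tree has depth $O(N^{2s})$. The cost is therefore $2^{O(N^{2s}\log N)}$.

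*Preparation for the lower bounds.* Fix a correct uniform transformation. Let $\kappa\ge1$ bound both the number of variables and the number of conditions in each rule.

Let $T$ be a forest of $\Sigma$-trees whose roots spell the query pattern. Regard its nodes as distinct constants that do not occur in the transformation. For a node $v$ with label $p$ and children $v_1,\dots,v_j$, put
$$A_v\equiv p(v,\dots,v),\qquad C_v\equiv A_v\leftarrow A_{v_1},\dots,A_{v_j}.$$
Let $P_T$ list the clauses $C_v$, and let $Q_T$ consist of the atoms of the roots. The LD-tree of $P_T\cup\{Q_T\}$ is one successful branch that visits $T$ in preorder. It has $|T|+1$ nodes. Deleting any clause makes the query fail.

For a ground input, call a ground derivation of the output a *run*. Each step is a rule with an assignment of ground terms to its variables, under which each condition is the argument tuple of a chosen input clause. We count this as one *use* of that clause. The body of each step is the head of the next. At most $\kappa$ nodes occur as values in a step.

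We shall use the following observation.

**(D)** Suppose a run makes at least $b$ uses of clauses from a set $U$. If each clause of $U$ is listed twice in the input, then the output LD-tree has at least $2^b$ nodes.

Indeed, each use can choose either copy, and different choices give different traces.

Since $\Sigma$ is reduced, any dependency path from $p$ to $q$ can be completed to a *context*: a $\Sigma$-tree with root $p$ and a hole for a tree with root $q$. In the same way, there is a forest with the query pattern and a hole for any given predicate.

*Proof of the lower bound in 2.* The strongly connected components of the dependency graph, ordered topologically, do not form a B-stratification. Hence some shape has a body predicate $p$ that is not last and lies in the component of the head. This gives a context with root $p$ and hole $p$ containing a node to the right of the path to the hole. Mark one such node.

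Build $T$ from *segments* $0,\dots,n+1$, placing each in the hole of the next:

- segment $0$ is a fixed $\Sigma$-tree with root $p$;
- segments $1,\dots,n$ are copies of the context;
- segment $n+1$ is a fixed forest with the query pattern and hole $p$.

For $1\le i\le n$, let $x_i$ be the root and $t_i$ the marked node of segment $i$. The nodes $t_1,\dots,t_n$ occur in this order in preorder.

Let $c$ bound the number of nodes in a segment. Given an integer $b\ge\kappa$, choose
$$\lambda=10bc,\qquad n=2\lambda^{\kappa+2}.$$
Then $|T|\le2cn=O(b^{\kappa+2})$. We show that $f(4|T|)\ge2^b$. Since $f$ is monotone, this proves the bound for every $\varepsilon<1/(\kappa+2)$.

Assume that $f(4|T|)<2^b$, and fix a successful run for $(P_T,Q_T)$. It uses every $C_v$, since otherwise it would also be a successful run for a failing input.

**Step 1. The run makes fewer than $b|T|$ uses.** Listing one clause $C_v$ twice gives an input LD-tree with at most $2|T|+1$ nodes. By (D) and our assumption, $C_v$ is used fewer than $b$ times.

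**Step 2. The marked nodes are first used almost in order.** Let $\tau_j$ be the least number of steps after which all of $C_{t_1},\dots,C_{t_j}$ have been used, with $\tau_0=0$. We claim that the first $\tau_j$ steps use fewer than $2b$ of the clauses $C_{t_{j+1}},\dots,C_{t_n}$.

This is clear for $j=0$. For $j\ge1$, the first $\tau_j-1$ steps avoid some $C_{t_i}$ with $i\le j$. They form a run for $P_T$ with that clause deleted. The LD-derivation of this input stops at $t_i$. So listing $C_{t_{j+1}},\dots,C_{t_n}$ twice does not change its LD-tree. By (D), these steps make fewer than $b$ uses of those clauses. Step $\tau_j$ adds at most $\kappa\le b$ uses, which proves the claim.

**Step 3. Progress forces many uses.** Let $0\le j\le n/2$. We claim that there is an integer $d\ge\lambda$ with $j+2d\le n$ such that the *window* of steps $\tau_j+1,\dots,\tau_{j+2d}$ makes at least $(\lambda-2)d$ uses.

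By Step 2, some clause is still unused after $\tau_j$ steps, so step $\tau_j+1$ exists. Its head has at most $\kappa$ distinct nodes as arguments. Consider the $\kappa+1$ disjoint intervals of segment numbers
$$(\,j+\lambda^k,\ j+\lambda^{k+1}\,],\qquad 1\le k\le\kappa+1 .$$
All lie within $[1,n]$. In one of them, say $(j+d,\ j+\lambda d\,]$, no segment contains an argument of that head.

By Step 2, the window uses at least $d-2b\ge b$ of the clauses $C_{t_{j+d+1}},\dots,C_{t_{j+2d}}$. We show that it also uses $C_{x_i}$ for each $i$ with $j+2d<i\le j+\lambda d$. This will prove the claim.

Suppose the window avoids such a clause $C_{x_i}$. Let $Z$ be the set of nodes in segments $j+d+1,\dots,i$. Let $\nu$ replace each $v\in Z$ by a new constant $v'$. Form $P'$ by adding to $P_T$ every clause $\nu(C_v)$ with $v\ne x_i$ and $\nu(C_v)\neq C_v$.

Keep the first $\tau_j$ steps of the run, apply $\nu$ to the values in the window, and discard the later steps. The head of step $\tau_j+1$ is unchanged, so we obtain a run for $(P',Q_T)$. It makes at least $b$ uses of clauses with primed heads.

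The only clause of $P'$ with an unprimed head and a primed body atom is $\nu(C_u)$, where $u$ is the parent of $x_i$, if there is one. This clause adds one branch to the input LD-tree. The branch solves the left siblings of $x_i$ and then fails at $\nu(A_{x_i})$, which has no clause. Thus the input LD-tree has at most $2|T|+1$ nodes and never applies a clause with a primed head.

List all clauses with primed heads twice. The input LD-tree is unchanged, and there are at most $4|T|$ clauses. By (D), $f(4|T|)\ge2^b$, contrary to our assumption. This proves the claim.

**Step 4. Counting.** Start with $j=0$. While $j\le n/2$, apply Step 3 and replace $j$ by $j+2d$. The windows are disjoint, and the chosen numbers $d$ sum to more than $n/4$. Hence the run makes more than
$$(\lambda-2)\,n/4\ \ge\ 2bcn\ \ge\ b|T|$$
uses. This contradicts Step 1.

*Proof of 3.* This adapts the familiar width argument for linear Datalog; see Afrati and Cosmadakis (1989) and Lutz and Sabellek (2017).

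Some shape has two body atoms in the strongly connected component of its head $q$. So there is a context with root $q$ and two holes $q$, and hence one with three such holes. Let $T_1$ be a $\Sigma$-tree with root $q$. Obtain $T_{k+1}$ by filling the three holes with copies of $T_k$. Let $T$ be a forest with the query pattern that contains $T_{\kappa+1}$. Take a successful run for $(P_T,Q_T)$.

For each node $v$, divide the steps in which $v$ is a value into intervals. Two consecutive steps belong to the same interval exactly when $v$ is an argument of the atom passed between them. In each interval, replace $v$ by a separate new constant. As an exception, if $v$ is an argument of the start atom, keep it in the interval containing the first step.

Heads and bodies still match. We thus have a successful run for $(P',Q_T)$, where $P'$ lists the renamed clauses that are used. By correctness, $Q_T$ has a proof forest in $P'$. Undoing the renaming maps it to the unique proof forest of $Q_T$ in $P_T$.

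This forest therefore selects one version of each node $v$, and with it a nonempty interval $I_v$ of steps. If $u$ is the parent of $v$, their selected versions occur in one used clause, so $I_u\cap I_v\ne\emptyset$. Each step lies in at most $\kappa$ of the intervals $I_v$.

We show by induction that, for each copy of $T_k$, some step lies in $I_v$ for at least $k$ nodes $v$ of that copy. This is clear for $k=1$. For a copy of $T_{k+1}$, choose such steps for its three copies of $T_k$, and order them as $e_1\le e_2\le e_3$.

Take a node of the first copy whose interval contains $e_1$, and a node of the third whose interval contains $e_3$. The tree path between them avoids the second copy. Consecutive intervals along it intersect, so one of them contains $e_2$. Hence $e_2$ lies in at least $k+1$ intervals.

For $T_{\kappa+1}$ this is a contradiction. ∎

## 5 Results and comparison

The table summarizes the methods that produce binary or linear clauses without a stack.

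| Method | Applies to | Preserves | Finite LD-trees stay finite |
|---|---|---|---|
| Hrůza and Štěpánek (2004) | B-stratifiable programs | computed answers | yes |
| Afrati et al. (2003) | piecewise linear Datalog | the database query | not part of the result |
| Kafle et al. (2016) | proofs of bounded dimension | satisfiability | not in general |
| Theorem 4.5 | piecewise linear programs | computed answers; refutation length plus one | yes |
| Corollary 4.8 | proofs of bounded dimension | their computed answers | yes |

Theorem 4.11 answers the question of Hrůza and Štěpánek for uniform transformations. Among reduced skeletons without nullary predicates, continuations can be eliminated exactly for the piecewise linear ones. They can be eliminated at polynomial search cost exactly for the B-stratifiable ones.

The skeleton of their program `SAMELEAVES` falls under case 1, that of `NREV` under case 2, and that of their `FRONTIER` under case 3. The lower bounds concern the worst program over a skeleton, and the bound in case 2 uses repeated clauses to create choice points. They do not rule out better transformations of individual programs. We claim no running-time speedup.

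### Other approaches

1) The interpreter of Kafle et al. (2016) tries all permutations of a clause body, subject to a bound on the length of the query. It can therefore enter the infinite branch of Example 3.1. Gallagher et al. (2020) specialize an interpreter that keeps the leftmost rule. When conjunctions are unbounded, they retain either an explicit list or non-linear clauses.

2) The clock adapts the recomputation by which Paterson and Hewitt (1970) translated deterministic linear recursion into flowcharts. Its search for a caller also resembles top-down filtering in left-corner parsing (Matsumoto et al. 1983) and the guards of magic sets (Bancilhon et al. 1986). Lockstep unfolding of linear programs is used by De Angelis et al. (2015). What we add is the termination bound for nondeterministic programs in Lemma 4.7, and the use of the recomputing program as an independent clock. The latter gives exact answers and refutation lengths.

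3) Chandra (1973) and Swamy and Savage (1983) studied time-space tradeoffs for deterministic linear recursion. The counting in Theorem 4.11(2) is in the spirit of their bounds. A logic program, however, can guess intermediate results, so correctness alone does not force recomputation. Steps 2 and 3 of the proof derive it from a bound on the search tree.

4) Debray (1985) removes non-tail recursion using algebraic laws such as associativity. Conjunctive partial deduction (De Schreye et al. 1999) exploits the terms occurring in a program. Such methods lie outside Definition 4.10 and can give faster programs when they apply. Theorem 4.5 needs no algebraic laws, modes or determinism.
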